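# Simultaneous Inference for Restricted Mean Survival Time Processes under Minimization with a Nearly Linear Number of Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-arm trials often allocate subjects by minimization and summarize survival by the restricted mean survival time (RMST). The joint Gaussian limit of the Kaplan–Meier RMST processes in such trials is known only for a fixed number of arms. It has no error bound, and its design covariance must be simulated. We prove a finite-sample Gaussian approximation under Pocock–Simon and Hu–Hu minimization with the variance measure. For $N$ subjects and $K+1$ equally allocated arms, the error over all simultaneous bands is of order $(K/N)^{1/2}$ up to logarithms, provided every stratum has positive follow-up. Under marginal positivity alone we obtain $(K/N)^{1/8}$. In both cases $K$ may be as large as $N$ divided by a power of $\log N$. The square-root rate and this range of $K$ are optimal up to logarithms. The approximation is conditional on the allocation history with the arm labels erased. Given that history, the design covariance is computed exactly by one backward pass through the randomization log. The resulting max-$T$ procedures give asymptotically exact bands and strong family-wise error control over the same range of $K$.

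## 1 Introduction

A shared control saves more subjects as more treatments are compared with it. Each arm then becomes small, which makes covariate balance harder to achieve by chance. Minimization (Pocock and Simon, 1975; Hu and Hu, 2012) is attractive in this setting because it needs no complete blocks within strata. Its theory, however, holds the number of arms fixed.

Zhai and Hu (2026, Theorem 2) derived the joint Gaussian limit of the Kaplan–Meier RMST processes under covariate-adaptive randomization (CAR). They showed that minimization adds a design term to the covariance and traced this term to interactions among the factors. Their theorem fixes the number of arms, takes a central limit theorem for the imbalances as a hypothesis, and gives no rate. Their inference for this estimator also needs a simulation of the design and an assumed local stability of its covariance.

Other results for multi-arm CAR likewise fix the number of arms (Bugni et al., 2019; Hu and Zhang, 2020; Hu et al., 2023; Zhang, 2023). For two arms, Wang et al. (2023) treated the Kaplan–Meier process under stratified designs, and Zhao et al. (2024) justified the design simulation. Tao and Zhang (2026a,b) studied two-arm designs with many covariates and a modified minimization rule with explicit variance. Shi and Ding (2022) allowed a diverging number of treatments under complete randomization. Related balls-into-bins results bound imbalances but do not approximate the law of the unbalanced directions (Narang et al., 2011; Peres et al., 2015; Aru et al., 2016). We know of no distribution theory for minimization that is uniform in the number of arms.

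This article makes two contributions.

- First, we strengthen the limit theorem of Zhai and Hu for minimization to a Berry–Esseen bound whose constant does not depend on the number of arms. No limit theorem for the design is assumed. The rate and the admissible number of arms are optimal up to logarithms.
- Second, we give an exact formula for the conditional design covariance. It yields simultaneous bands and strong family-wise error control for a nearly linear number of arms, without design simulation or local stability.

Both rest on one observation. When two arms have the same marginal counts, their futures can be exchanged. We show that any two arms reach such a state after polylogarithmically many subjects per arm, however many arms there are.

Section 2 sets out the framework, Section 3 the limit theory, and Section 4 the inference procedures. Section 5 discusses limitations. All proofs are in the Supplementary Material.

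## 2 Framework

### 2.1 Multi-arm trial and potential event times

Subject $i\le N$ belongs to a stratum $Z_i\in\{1,\dots,J\}$, which is a profile of factor levels, and is assigned to an arm $A_i\in\{0,\dots,K\}$. Arm $0$ is the control. The potential event and censoring times are $T_i(a)>0$ and $C_i(a)$. We observe $X_i(a)=T_i(a)\wedge C_i(a)$ and $\Delta_i(a)=\mathbf 1\{T_i(a)\le C_i(a)\}$ for $a=A_i$.

Let $S_a$ and $\Lambda_a$ be the survival function and cumulative hazard of $T_i(a)$. For $\tau\in\mathcal T=[\tau_L,\tau_U]$, with $0<\tau_L\le\tau_U$, the targets are
$$\mu_a(\tau)=\int_0^\tau S_a(t)\,dt,\qquad \theta_k(\tau)=\mu_k(\tau)-\mu_0(\tau).$$
Write $p_s=\mathbb P(Z_i=s)$, let $\hat p_s$ be the sample proportion, and put $W_N=\sqrt N(\hat p-p)$.

### 2.2 Covariate-adaptive randomization

Minimization is run on $M$ equally allocated *labels*, with $2\le M\le N$. The labels are partitioned into nonempty sets $\mathcal L_0,\dots,\mathcal L_K$. A subject with label $L_i\in\mathcal L_a$ receives arm $a$, so the target proportion is $\pi_a=|\mathcal L_a|/M$. Under equal allocation, labels are arms and $M=K+1$. Merging labels is the device of Kuznetsova and Tymofyeyev (2012) for unequal ratios. For example, $2{:}3{:}3$ has $M=8$. Put $n=N/M$ and $N_a=N\pi_a$.

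Give nonnegative weights, summing to one, to overall balance, to each factor, and to within-stratum balance. Let $\nu_s$ list the constant $1$, the level indicators of $s$, and the stratum indicators of $s$, each multiplied by the square root of its weight. Then
$$\|\nu_s\|=1,\qquad 0\le\langle\nu_s,\nu_{s'}\rangle\le1,\qquad \langle e,\nu_s\rangle=1\ \text{ for some fixed vector } e. \tag{2.1}$$
The integer combinations of the $\nu_s$ form a discrete lattice.

The *state* of label $j$ and its centered version are
$$x_j(i)=\sum_{u\le i}\mathbf 1(L_u=j)\nu_{Z_u},\qquad \tilde x_j=x_j-M^{-1}\sum_{j'}x_{j'}.$$
The variance measure of imbalance is $\sum_j\|\tilde x_j\|^2$. Giving label $j$ to a subject from stratum $s$ increases it by $2z_j(s)+1-1/M$, where $z_j(s)=\langle\tilde x_j,\nu_s\rangle$.

The procedure ranks the labels by increasing $z_j(Z_i)$, breaks ties at random, and selects rank $r$ with probability $q_r$. Weights on the factors alone give the Pocock–Simon procedure, and general weights give the Hu–Hu procedure.

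With $n_a(s)$ the number of subjects in arm $a$ and stratum $s$, the standardized imbalances are
$$U_a(s)=N_a^{-1/2}\{n_a(s)-N_a\hat p_s\},\qquad U=(U_0,\dots,U_K)\in\mathbb R^{(K+1)J}.$$

### 2.3 Assumptions

**Assumption 1 (Sampling and randomization).** The vectors $\{Z_i,T_i(a),C_i(a):0\le a\le K\}$ are independent and identically distributed. Given all strata, the labels are independent of the potential times. The strata, the weights and the probabilities $p_s>0$ are fixed. The numbers $K$ and $M$, the partition and the outcome laws may vary with $N$.

**Assumption 2 (Biased coin).** For a constant $\delta>0$,
$$q_1\ge\dots\ge q_M\ge\delta/M,\qquad \sum_r(q_r-1/M)_+\ge\delta .$$
The vector $q$ may be any function of $M$, the incoming stratum and the unordered collection of centered states.

For instance, giving probability $0.8$ to the best label and sharing the rest equally satisfies Assumption 2 with $\delta=0.2$ for every $M$.

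**Assumption 3 (Independent censoring and positivity).** For every $a$, $T_i(a)$ and $C_i(a)$ are independent and almost surely unequal. For a constant $\epsilon>0$, $\mathbb P\{X_i(a)\ge\tau_U\}\ge\epsilon$ and $1-\Delta\Lambda_a(t)\ge\epsilon$ for $t\le\tau_U$.

This is the censoring assumption of Zhai and Hu. The optimal rate uses the stratum-level positivity that they impose for their standardized estimator:
$$\mathbb P\{X_i(a)\ge\tau_U\mid Z_i=s\}\ge\epsilon\quad\text{for all }a,s. \tag{2.2}$$

### 2.4 Estimators and influence functions

Let $\hat S_a$ be the Kaplan–Meier curve of arm $a$, with $\hat S_a\equiv1$ for an empty arm. Put $\hat\mu_a(\tau)=\int_0^\tau\hat S_a$ and $\hat\theta_k=\hat\mu_k-\hat\mu_0$.

Let $y_a(t)=\mathbb P\{X_i(a)\ge t\}$, $F_a(t)=\mathbb P\{X_i(a)\le t,\Delta_i(a)=1\}$ and $y_a^+=y_a-\Delta F_a$. At an observation $(X,\Delta)$, the influence function of $\hat\mu_a(\tau)$ is $\phi_a(\tau)=\int_0^\tau\psi_a(t)\,dt$, where
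$$\psi_a(t)=-S_a(t)\left\{\frac{\Delta\mathbf 1(X\le t)}{y_a^+(X)}-\int_{(0,t\wedge X]}\frac{dF_a}{y_ay_a^+}\right\}. \tag{2.3}$$
Let $m_a(\tau)\in\mathbb R^J$ have entries $\mathbb E\{\phi_a(\tau)\mid Z=s\}$, so that $p^Tm_a(\tau)=0$. Define
$$\bar c_a(\tau,\tau')=\sum_sp_s\operatorname{Cov}\{\phi_a(\tau),\phi_a(\tau')\mid Z=s\}.$$

**Assumption 4 (Nondegeneracy).** For a constant $\sigma_0>0$, $\bar c_a(\tau,\tau)\ge\sigma_0^2$ for all $a$ and $\tau\in\mathcal T$.

Throughout, $N\ge3$ and $\ell=\log N$. Positive constants $c$ and $C$ may change from line to line. They depend only on the strata, the weights, $p$, $\delta$, $\epsilon$, $\sigma_0$ and $\mathcal T$, and never on $N$, $K$ or $M$.

## 3 Limit Theory for Many Arms

### 3.1 The Exact Design Covariance

Let $\xi_i=x_{L_i}(i-1)$ be the state of the label that subject $i$ joins. The *unlabeled record* is
$$\mathcal R=\sigma\{(Z_i,\xi_i):i\le N\}.$$
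It determines the unordered collection of states at every time. In particular, it determines the size $b_i$ of the set $B_i=\{j:x_j(i-1)=\xi_i\}$.

Let $\mathbf e_s$ denote the $s$th unit vector of $\mathbb R^J$. Starting from the $\mathbb R^J$-valued function $h_N\equiv0$ on the lattice, compute for $i=N,\dots,1$
$$v_i=\mathbf e_{Z_i}+h_i(\xi_i+\nu_{Z_i})-h_i(\xi_i),\qquad h_{i-1}(x)=h_i(x)+\mathbf 1(x=\xi_i)\,v_i/b_i. \tag{3.1}$$
Then set
$$G_N=\frac{M}{N(M-1)}\sum_{i=1}^N\Big(1-\frac1{b_i}\Big)v_iv_i^T. \tag{3.2}$$

**Proposition 1 (Exact conditional covariance).** *Under Assumptions 1 and 2, for every $N$ and $M$,*
$$\mathbb E(U\mid\mathcal R)=0,\qquad \operatorname{Cov}(U\mid\mathcal R)=(I-\sqrt\pi\sqrt\pi^{\,T})\otimes G_N .$$

Each step of (3.1) updates one table entry, and neither $p$ nor $q$ is used. The next result is the only further property of the design needed for the Gaussian approximation.

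**Proposition 2 (Balance and meeting times).** *Under Assumptions 1 and 2, for each $\kappa>0$ there is a constant $C_\kappa$ such that the following hold with probability at least $1-N^{-\kappa}$.*

*(i) $\|\tilde x_j(i)\|\le C_\kappa\ell$ for all labels $j$ and all $i\le N$.*

*(ii) For every pair $j,j'$, every subinterval of $[0,N]$ of length $C_\kappa M\ell^3$ contains a time $i$ with $x_j(i)=x_{j'}(i)$.*

### 3.2 Joint RMST Process with a Growing Number of Arms

Given $\mathcal R$, let $\mathbb B_0,\dots,\mathbb B_K$ be independent centered Gaussian processes with kernels $\bar c_a$. Independently of them, let $U^*$ be centered Gaussian with the covariance in Proposition 1. Define
$$\mathbb G_{N,a}(\tau)=m_a(\tau)^TW_N+\pi_a^{-1/2}\{\mathbb B_a(\tau)+m_a(\tau)^TU_a^*\}. \tag{3.3}$$
The three terms represent stratum composition, outcomes and design.

A *band* is a set of continuous functions $(f_0,\dots,f_K)$ on $\mathcal T$ defined by weak lower and upper bounds on each $f_a(\tau)$ and each $f_k(\tau)-f_0(\tau)$. The bounds may depend arbitrarily on the arm and on $\tau$, and may be infinite. Put
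$$d_N=\sup_{\text{bands }\mathcal A}\Big|\mathbb P\{\sqrt N(\hat\mu-\mu)\in\mathcal A\mid\mathcal R\}-\mathbb P(\mathbb G_N\in\mathcal A\mid\mathcal R)\Big|.$$

**Theorem 1 (Gaussian approximation, uniformly in the number of arms).** *Under Assumptions 1–4, on an $\mathcal R$-measurable event of probability at least $1-C/N$,*
$$d_N\le C(\log N)^{37}\Big(\frac MN\Big)^{\gamma}, \tag{3.4}$$
*where $\gamma=1/2$ if (2.2) holds and $\gamma=1/8$ otherwise. No restriction is placed on the treatment effects.*

Under equal allocation and (2.2), the error vanishes whenever $K=o\{N/(\log N)^{74}\}$. Taking expectations gives the same bound for the unconditional laws.

**Proposition 3 (Optimality).** *There is an outcome law satisfying Assumptions 3 and 4 and (2.2) such that, for every equal-allocation design satisfying Assumptions 1 and 2:*

*(i) if $M\le N/\ell$, then $d_N\ge c\,\ell^{-1}(M/N)^{1/2}$ with probability at least $1-C/N$;*

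*(ii) if $M\ge N/\ell$, then $d_N\to1$.*

Thus only the logarithmic factors can be improved in the square-root rate and in the range of $K$.

**Corollary 1 (Fixed number of arms).** *Suppose Assumptions 1–3 hold and the design and outcome laws are fixed. Then $G_N\to G$ in probability for a nonrandom $G$. Moreover, $\sqrt N(\hat\mu-\mu)$ converges weakly in the supremum norm to a centered Gaussian process with kernel*
$$\Gamma^G_{ab}(\tau,\tau')=m_a(\tau)^T\Big[\operatorname{diag}(p)+\Big\{\frac{\mathbf 1(a=b)}{\pi_a}-1\Big\}G\Big]m_b(\tau')+\frac{\mathbf 1(a=b)}{\pi_a}\bar c_a(\tau,\tau'). \tag{3.5}$$

**Remark 1 (Relation to Zhai and Hu, 2026).** Corollary 1 recovers their Theorem 2 for the present designs, with $\Omega_D=\{\operatorname{diag}(\pi)-\pi\pi^T\}\otimes G$. The three-term decomposition in (3.3) follows theirs. The additions here are the rate, the uniformity in the number of arms, the conditional validity and formula (3.2).

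**Remark 2 (Simple randomization).** Theorem 1 also holds under simple randomization. Take $\nu_s=0$, so that all states always coincide and $G_N=\operatorname{diag}(\hat p)$. The required event $\mathcal E$ in Section S3 then follows from a Chernoff bound.

### 3.3 Does the Design Term Fade as Arms Are Added?

Let $\mathcal H\subset\mathbb R^J$ consist of the functions $s\mapsto\langle x,\nu_s\rangle$, and let $P_\perp$ be the orthogonal projection onto $\mathcal H^\perp$. For Pocock–Simon minimization with positive factor weights, $\mathcal H$ is the space of additive functions.

**Proposition 4 (Interactions contribute for every number of arms).** *Under Assumptions 1 and 2, $\mathbb E(f^TG_Nf)\le C\|f\|^2\ell^2/n$ for $f\in\mathcal H$. If $n\ge C$, then $\mathbb E(f^TG_Nf)\ge c\|P_\perp f\|^2$ for all $f\in\mathbb R^J$.*

The design term in the variance of $\sqrt{\pi_a}\,\mathbb G_{N,a}(\tau)$ therefore has expectation at least $c(1-\pi_a)\|P_\perp m_a(\tau)\|^2$. Zhai and Hu (2026, Propositions 1 and 2) found this dichotomy for fixed $K$. Proposition 4 shows that it persists with constants free of $K$.

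## 4 Inference Procedures

### 4.1 The Proposed Test Statistics

Estimate $\phi_a$ by inserting $\hat S_a$ and the empirical versions of $y_a$ and $F_a$ in (2.3). Estimate $m_a$ and $\bar c_a$ from the sample means and covariances of these values in the arm–stratum cells, using weights $\hat p_s$. Substituting these estimates, $\hat p$ and $G_N$ in (3.5) gives a kernel $\hat\Gamma$.

Given the data, let $\mathbb G^*$ be a centered Gaussian process with kernel $\hat\Gamma$, and let $\hat\sigma_k^2(\tau)$ be the variance of $\mathbb G_k^*(\tau)-\mathbb G_0^*(\tau)$. For nonempty $I\subset\{1,\dots,K\}$, let $c^*(I)$ be the conditional $(1-\alpha)$ quantile of
$$\max_{k\in I}\sup_{\tau\in\mathcal T}\frac{\mathbb G_k^*(\tau)-\mathbb G_0^*(\tau)}{\hat\sigma_k(\tau)} .$$
Let $\bar c^*$ be the corresponding quantile with absolute values and $I=\{1,\dots,K\}$.

To test $H_{0k}:\theta_k\le0$ on $\mathcal T$, we use the step-down rule of Romano and Wolf (2005). Start with all indices in $I$. Reject each $k\in I$ with $\sup_\tau\sqrt N\hat\theta_k(\tau)/\hat\sigma_k(\tau)>c^*(I)$, remove the rejected indices, and repeat. Taking $\tau_L=\tau_U$ gives a fixed-time analysis.

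### 4.2 Simultaneous Bands and Strong Family-Wise Error Control

**Theorem 2 (Simultaneous inference with many arms).** *Suppose Assumptions 1–4 hold, the right side of (3.4) tends to zero, and $\max_{k\ge1}|\mathcal L_k|$ is bounded. Then, for fixed $\alpha\in(0,1)$,*
$$\mathbb P\Big\{|\hat\theta_k(\tau)-\theta_k(\tau)|\le\bar c^*\hat\sigma_k(\tau)/\sqrt N\ \text{ for all }k\le K,\ \tau\in\mathcal T\Big\}\to1-\alpha .$$
*Under any sequence of configurations of true and false hypotheses, the family-wise error rate of the step-down rule has limit superior at most $\alpha$.*

The control may hold any number of labels. The allocation $\lceil\sqrt K\rceil:1:\dots:1$ is therefore included.

## 5 Discussion

Under minimization with the variance measure, Gaussian inference for RMST processes is governed by the number of subjects per label. The total number of arms enters only through logarithms. The design term remains relevant when there are many arms, but it can be computed from the randomization log.

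The results have three main limitations. First, the number of strata is fixed, and the range and absolute-deviation measures are not covered. Second, we have not optimized the logarithmic exponent, so (3.4) is not a numerical guarantee at clinical sample sizes. We report no simulations. Third, we do not know whether $G_N$ concentrates around a nonrandom matrix when $M\to\infty$. Neither theorem requires this.

# Supplementary Material

## S1 Proof of Proposition 1

Let $\mathcal F_i=\mathcal R\vee\sigma(L_1,\dots,L_i)$.

*Step 1: the conditional law.* The probability that subject $i$ joins a particular label in state $\xi_i$ depends only on $Z_i$, $\xi_i$ and the unordered states. Hence all label sequences compatible with the record are equally likely. A sequence is compatible exactly when $L_i\in B_i$ for every $i$. Each compatible segment of length $i-1$ has $b_i$ one-step extensions. Therefore $L_i$ is uniform on $B_i$ given $\mathcal F_{i-1}$.

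Suppose that $x_j=x_{j'}$ at an $(\mathcal F_i)$-stopping time. Interchanging $j$ and $j'$ in all later assignments is a bijection of the compatible continuations, so it preserves their conditional law. We call this the *exchange property*. It is a form of the classical path-switching argument (Karlin and McGregor, 1959).

*Step 2: a martingale representation.* Let $\mathbf n_j(i)\in\mathbb R^J$ contain the stratum counts of label $j$. By (3.1), the vector $\mathbf n_j(i)+h_i\{x_j(i)\}$ changes at step $i$ by $\beta_i(j)v_i$, where
$$\beta_i(j)=\mathbf 1(L_i=j)-\mathbf 1(j\in B_i)/b_i .$$
It starts at $h_0(0)$ and ends at $\mathbf n_j(N)$. Summing over $j$ gives $h_0(0)=n\hat p$. Thus $D=\{\mathbf n_j(N)-n\hat p\}_{j\le M}$ satisfies
$$D=\sum_i\beta_i\otimes v_i,\qquad U=n^{-1/2}(O\otimes I)D. \tag{S1}$$
Here $O$ has the orthonormal rows $|\mathcal L_a|^{-1/2}\mathbf 1_{\mathcal L_a}^T$. The $v_i$ are $\mathcal R$-measurable, and the $\beta_i$ are martingale differences with
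$$P_i:=\mathbb E(\beta_i\beta_i^T\mid\mathcal F_{i-1})=b_i^{-1}\operatorname{diag}(\mathbf 1_{B_i})-b_i^{-2}\mathbf 1_{B_i}\mathbf 1_{B_i}^T .$$

The matrix $P_i$ has zero row sums and trace $1-1/b_i$. By permutation symmetry, $\mathbb E(P_i\mid\mathcal R)=(1-1/b_i)\Pi/(M-1)$, where $\Pi=I-\mathbf 1\mathbf 1^T/M$. Hence $\operatorname{Cov}(D\mid\mathcal R)=n\Pi\otimes G_N$. Finally, $O\Pi O^T=I-\sqrt\pi\sqrt\pi^{\,T}$. ∎

## S2 Proof of Proposition 2

We first prove an inequality for ranked coins and a lemma for steering two labels.

**Lemma S1 (Rank inequalities).** *Let $z_1\le\dots\le z_M$ sum to zero, and put $g=-\sum_rq_rz_r$. Under Assumption 2,*
$$g\ge\frac{\delta}{2M}\sum_r|z_r|,\qquad (Mq_r-1)z_r\le\min\{g,\ (2+2/\delta)g-\delta|z_r|\}.$$

*Proof.* The sequence $Q_r=\sum_{u\le r}(q_u-1/M)$ is concave, vanishes at $0$ and $M$, and has maximum at least $\delta$. So $Q_r\ge\delta\min(r,M-r)/M$. If $z_*$ is a median, summation by parts gives
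$$g=\sum_{r<M}Q_r(z_{r+1}-z_r)\ge\frac\delta M\sum_r|z_r-z_*|.$$
The first claim follows because $M|z_*|\le\sum_r|z_r-z_*|$.

Since $q$ and $z$ are oppositely ordered, expanding $\sum_u(q_r-q_u)(z_r-z_u)$ gives
$$(Mq_r-1)z_r=g-\sum_u|q_r-q_u|\,|z_r-z_u|.$$
Let $w_u^\pm=(q_u-1/M)_\pm$. Each sequence has total mass at least $\delta$. Since $w_u^-\le1/M$, we have $|\sum w_u^-z_u|\le2g/\delta$. Also $\sum w_u^+z_u=\sum w_u^-z_u-g$.

If $q_r\ge1/M$, then $|q_r-q_u|\ge w_u^-$ for all $u$. Otherwise $|q_r-q_u|\ge w_u^+$ for all $u$. In either case the sum in the last display is at least $\delta|z_r|-(1+2/\delta)g$. ∎

Put $R_j=\|\tilde x_j-e/2\|$ and $\bar R=M^{-1}\sum_jR_j$. By (2.1), $|z_j(s)|\le R_j+1/2$. In this section the allocation process is continued beyond time $N$ when needed.

**Lemma S2 (Steering two labels).** *Fix $C_0$. Suppose that currently $R_j+R_{j'}+\bar R\le C_0$, where $j\ne j'$, and let $k\in\mathbb Z^J$ satisfy $\|k\|_\infty\le C_0$. With probability at least $c$, there is a time within $CM$ steps at which the two labels have received at most $C$ new subjects and $\mathbf n_{j'}-\mathbf n_j$ has changed by exactly $k$. The constants may depend on $C_0$.*

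*Proof.* Each specified stratum and label has conditional probability at least $\delta\min_sp_s/M$ at each step. For bounded $M$, it suffices to prescribe $\sum_s|k_s|$ consecutive assignments.

For large $M$, consider the next $M$ steps. Keep a counter of new subjects for each of the two labels and each stratum. Let $Q=\lceil3C_0+8\rceil$. Set the targets $Q+(k_s)_-$ for label $j$ and $Q+(k_s)_+$ for label $j'$.

During these steps, the mean of the uncentered scores $\langle x_u,\nu_s\rangle$ rises by at most one. The mean of the $|z_u(s)|$ stays below $C_0+3$. Uncentered scores never decrease, by (2.1). So once the counter for $(j,s)$ reaches $Q$,
$$z_j(s)\ge Q-C_0-3/2>2(C_0+3).$$
Fewer than $M/2$ labels have such a score. The rank $r$ of $j$ therefore exceeds $M/2$, and $q_r\le1/r<2/M$. The same holds for $j'$. Thus a step pushes a counter past its target with conditional probability at most $4/M$.

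Let $\mathbb P'$ be the law obtained by conditioning each step on not doing so. On paths of length $M$,
$$\mathbb P\ge(1-4/M)^M\,\mathbb P'\ge c\,\mathbb P'.$$
Let $C'$ be the sum of the targets, and take $C'$ successive periods of length $\lfloor M/C'\rfloor$. Under $\mathbb P'$, an unfinished counter advances with probability at least $c/M$ per step. Unless all counters are finished, each period therefore advances one with probability at least $c$. All targets are reached with $\mathbb P'$-probability at least $c^{C'}$. ∎

*Proof of Proposition 2.* Here $\Delta$ denotes a one-step increment, and expectations of increments are conditional on the current states.

*Step 1: a drift for each label.* If the next subject has stratum $s$ and label $L$, then (2.1) gives
$$\Delta R_j^2=2\{\mathbf 1(L=j)-1/M\}z_j(s)+\varepsilon_j,\qquad|\varepsilon_j|\le2/M. \tag{S2}$$
The shift by $e/2$ is what makes $\varepsilon_j$ small even for the selected label. For $V=M^{-1}\sum_jR_j^2$, it follows that $|\Delta V-2z_L(s)/M|\le2/M$.

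Let $g_s$ be the quantity in Lemma S1 for the scores $z_j(s)$, and let $\bar g=\sum_sp_sg_s$. The map $x\mapsto\sum_sp_s|\langle x,\nu_s\rangle|$ is a norm on the span of the $\nu_s$. Lemma S1 therefore gives
$$M\,\mathbb E\Delta R_j^2\le C_1\bar g-cR_j+C,\qquad M\,\mathbb E\Delta V\le2-2\bar g,\qquad \bar g\ge c\bar R-C.$$
Consequently $Y_j=R_j^2+C_1V$ satisfies
$$M\,\mathbb E\Delta Y_j\le C-c(R_j+\bar R). \tag{S3}$$

*Step 2: balance.* We use an exponential drift argument in the manner of Hajek (1982). Let $h$ be large, and stop when $\max_jY_j$ first reaches $h^2$. Before that time, averaging over $j$ gives $(1+C_1)V\le h^2$. With $\eta=1/\{2(1+C_1)\}$, the inequality $Y_j\ge(1-\eta)h^2$ then implies $R_j^2\ge\eta h^2$. In this region,
$$\mathbb E\Delta Y_j\le-ch/M,\qquad|\Delta Y_j|\le Ch,\qquad\mathbb E(\Delta Y_j)_+\le Ch/M.$$
The last bound follows from (S2) and from $Mq_r(z_r)_+\le g+|z_r|\le Ch$, a consequence of Lemma S1.

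For $|u|\le\vartheta\le1$, we have $e^u\le1+(1-\vartheta)u+2\vartheta u_+$. Hence $\exp(c'Y_j/h)$ is a supermartingale in the region when $c'$ is small enough.

The first $Y_j$ to reach $h^2$ must enter the region below $(1-\eta)h^2+Ch$ and then cross it without leaving. For a given label and entry time, optional stopping bounds this probability by $e^{-ch}$. Thus
$$\mathbb P\Big\{\max_{j,\ i\le N}Y_j(i)\ge h^2\Big\}\le MNe^{-ch}.$$
Taking $h$ to be a large multiple of $\ell$ proves (i).

*Step 3: meeting.* By (S3), for a suitable constant $C_0$, the sum $Y_j+Y_{j'}$ has drift at most $-1/M$ outside
$$\mathcal C=\{R_j+R_{j'}+\bar R\le C_0\}.$$
Start from a state with $\max_uY_u\le h^2$. Optional stopping and Markov's inequality show that $\mathcal C$ is reached within $4Mh^2$ steps with probability at least $1/2$.

In $\mathcal C$, the difference $x_j-x_{j'}$ is one of finitely many lattice points. It therefore equals $\sum_sk_s\nu_s$ for a bounded integer vector $k$. Lemma S2 then produces a meeting within $CM$ further steps with probability at least $c$.

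Consider $C'\ell$ successive periods of length $CMh^2$. The probability that $\max_uY_u\le h^2$ at the start of each period and that no meeting occurs is at most $(1-c)^{C'\ell}$. Take $C'$ large. A union bound over pairs and starting times, together with Step 2, proves (ii). ∎

## S3 Gaussian approximation of the imbalances

From now on $N$ is large, since bounded $N$ is absorbed into the constants. By Proposition 2, there is an integer $H$ with $\ell^3\le H\le C\ell^3$ such that the following event $\mathcal E$ has probability at least $1-N^{-20}$:

- every pair of labels meets in each interval $[i,i+MH]\subset[0,N]$;
- no label receives more than $2H$ of any $MH$ or fewer consecutive subjects.

The second property holds because label $j$ has $i/M+\langle e,\tilde x_j(i)\rangle$ subjects at time $i$.

Call the record *regular* if $\mathbb P(\mathcal E^c\mid\mathcal R)\le N^{-19}$ and $\|W_N\|_\infty\le\sqrt\ell$. By the Markov and Hoeffding inequalities, this has probability at least $1-C/N$. **In Sections S3–S5, probabilities concerning the trial are conditional on a regular record.**

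For a smooth function $f$, put $|f|_d=\sup_x\sum_{u_1,\dots,u_d}|\partial_{u_1}\cdots\partial_{u_d}f(x)|$.

**Lemma S3 (Smooth functions of the imbalances).** *We have $\|G_N\|\le CH^2$ and $\mathbb P(\|U\|_\infty>2H^2)\le2N^{-18}$. For every bounded $f$ with four bounded continuous derivatives,*
$$|\mathbb Ef(U)-\mathbb Ef(U^*)|\le CH^6\big(|f|_3\,n^{-1/2}+|f|_4\,n^{-1}\big).$$

*Proof.* If $b_i=1$, then $\beta_i=0$. We may then set $v_i=0$ in (S1) and (3.2).

*Step 1: bounded coefficients.* By Doob's inequality, the event
$$\mathcal E'=\Big\{\max_{i\le N}\mathbb P(\mathcal E^c\mid\mathcal F_i)\le1/N\Big\}$$
has probability at least $1-N^{-18}$. Taking $i=N$ shows that $\mathcal E'\subset\mathcal E$.

Let $\varrho_i$ be the first time by which every pair has met at or after time $i$, capped at $N$. On $\mathcal E'$, for all $i$ and $j$,
$$\mathbb E\Big\{\sum_{i<u\le\varrho_i}\frac{\mathbf 1(j\in B_u)}{b_u}\Bigm|\mathcal F_i\Big\}=\mathbb E\Big\{\sum_{i<u\le\varrho_i}\mathbf 1(L_u=j)\Bigm|\mathcal F_i\Big\}\le2H+1\le3H. \tag{S4}$$

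By Section S1, $h_i\{x_j(i)\}$ is the conditional expectation of the future stratum counts of label $j$. By the exchange property, the contributions of two labels after their first meeting agree in expectation. So, on $\mathcal E'$, the values of $h_i$ at any two occupied states differ by at most $3H$ in each coordinate.

If $b_i\ge2$, both $\xi_i$ and $\xi_i+\nu_{Z_i}$ are occupied at time $i$. Hence $\|v_i\|_\infty\le4H$. This bound holds surely, because $v_i$ is fixed by the record and $\mathcal E'$ has positive probability. It gives $\|G_N\|\le CH^2$.

*Step 2: the remaining covariance is nearly nonrandom.* Fix $s,s'$ and put $\omega_u=v_u(s)v_u(s')$. The corresponding $M\times M$ block of $\operatorname{Cov}(D\mid\mathcal F_i)$ is
$$\Sigma=\sum_{u>i}\omega_u\,\mathbb E(P_u\mid\mathcal F_i).$$
It is symmetric and has zero row sums. Its trace $t_i=\sum_{u>i}\omega_u(1-1/b_u)$ is fixed by the record. Put
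$$\Theta_{jj'}=16H^2\,\mathbb E\Big\{\sum_{i<u\le\varrho_i}|P_u(j,j')|\Bigm|\mathcal F_i\Big\}.$$
Row $j$ of $P_u$ has absolute sum at most $2\cdot\mathbf 1(j\in B_u)/b_u$. By (S4), the row sums of $\Theta$ are at most $96H^3$ on $\mathcal E'$.

Exchanging two labels at their first meeting gives
$$|\Sigma_{jj}-\Sigma_{j'j'}|\le\Theta_{jj}+\Theta_{j'j'},\qquad|\Sigma_{jj'}-\Sigma_{jj''}|\le\Theta_{jj'}+\Theta_{jj''}\quad(j',j''\ne j).$$
Average the first inequality over $j'$. Average the second over $j''$ and then sum over $j'$. Since the row sums of $\Sigma$ vanish,
$$|\Sigma_{jj}-t_i/M|\le CH^3,\qquad\sum_{j'\ne j}\Big|\Sigma_{jj'}+\frac{\Sigma_{jj}}{M-1}\Big|\le CH^3.$$
The operator norm of a symmetric matrix is at most its largest absolute row sum. Therefore, on $\mathcal E'$,
$$\big\|\Sigma-t_i\Pi/(M-1)\big\|_{\rm op}\le CH^3. \tag{S5}$$

*Step 3: blocks.* Split the subjects into $\lceil n\rceil$ consecutive blocks of size at most $M$. Let $\mathsf m_k$ and $\mathsf V_k$ be the conditional mean and covariance of $U$ at the end of block $k$. Within a block, $t_i$ changes by at most $16MH^2$. Since the rows of $O$ are unit vectors, (S1) and (S5) give, on $\mathcal E'$,
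$$\|\mathsf V_k-\mathsf V_{k-1}\|_{\max}\le CH^3/n. \tag{S6}$$

Within a block, consider the number of subjects given to label $j$ and its compensator $\sum_u\mathbf 1(j\in B_u)/b_u$. The exponential of $(1-1/\mathrm e)$ times the compensator, minus the count, is a supermartingale. Hence the compensator exceeds $6H$ while the count is at most $2H$ with probability at most $\exp(-H)$.

Suppose that no such compensator exceeds $6H$. For a unit vector $o$, the martingale $\sum_u\langle o,\beta_u\rangle v_u(s)$ over $k$ consecutive blocks then has predictable variation at most $96H^3k$. Its increments are at most $4H$ in absolute value.

For a martingale with increments bounded by $b$, Freedman's (1975) inequality bounds the probability of absolute value at least $x$ and predictable variation at most $v$ by $2\exp\{-x^2/(2v+2bx/3)\}$. Apply it with $x=H^2\sqrt k$ to each row of $O$, both for single blocks and for the whole trial. Since $H\ge\ell^3$, outside an event of probability $2N^{-18}$ we have (S6) and
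$$\max_k\|\mathsf m_k-\mathsf m_{k-1}\|_\infty\le H^2/\sqrt n,\qquad\|U\|_\infty\le2H^2. \tag{S7}$$

*Step 4: interpolation.* We use a Lindeberg argument that tracks the remaining covariance. See Bolthausen (1982) and Eldan et al. (2020) for related schemes. Let $\Phi(x,\mathsf V)$ be the expectation of $f$ under $\mathcal N(x,\mathsf V)$. Along a segment of positive semidefinite matrices with direction $\mathsf b$, its derivative is $\frac12\langle\mathsf b,\nabla_x^2\Phi\rangle$.

Put $\mathsf a=\mathsf m_k-\mathsf m_{k-1}$ and $\mathsf b=\mathsf V_k-\mathsf V_{k-1}$. Taylor's formula at $(\mathsf m_{k-1},\mathsf V_{k-1})$ gives
$$\Phi(\mathsf m_k,\mathsf V_k)-\Phi(\mathsf m_{k-1},\mathsf V_{k-1})=\langle\mathsf a,\nabla_x\Phi\rangle+\tfrac12\langle\mathsf a\mathsf a^T+\mathsf b,\nabla_x^2\Phi\rangle+\mathsf r_k,$$
where
$$|\mathsf r_k|\le C|f|_3\big(\|\mathsf a\|_\infty^3+\|\mathsf a\|_\infty\|\mathsf b\|_{\max}\big)+C|f|_4\|\mathsf b\|_{\max}^2 .$$
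Both $\mathsf a$ and $\mathsf a\mathsf a^T+\mathsf b$ have conditional mean zero, the latter by the law of total covariance.

The left sides sum to $f(U)-\mathbb Ef(U^*)$. By (S6) and (S7), $\sum_k|\mathsf r_k|$ obeys the asserted bound off the exceptional event. On that event it is at most $CN^5(|f|_3+|f|_4)$, because $\|U\|_\infty\le N$. This contributes a negligible amount to the expectation. ∎

## S4 Uniform asymptotic linearity

The functions $y_a$ and $y_a^+$ are nonincreasing and at least $\epsilon^2$ on $[0,\tau_U]$. By (2.3), for each fixed $\Delta$ and $t\le\tau_U$, $\psi_a(t)$ is a function of $X$ with supremum norm and total variation at most $C$.

The next lemma is a crude version of classical expansions such as that of Major and Rejtő (1988).

**Lemma S4 (Independent sampling).** *Consider $k$ independent observations from the law of arm $a$, and drop the index $a$. Let $2\le x\le ck$. With probability at least $1-C\exp(-x)$, uniformly on $[0,\tau_U]$,*
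$$|\hat S-S|+|\hat y-y|+|\hat F-F|\le Cx^{3/2}k^{-1/2},\qquad\Big|\hat S-S-k^{-1}\sum_i\psi_i\Big|\le Cx^3/k.$$

*Proof.* Let $\mathsf M=k(\hat F-\int\hat y\,d\Lambda)$ be the counting-process martingale. Its terminal value is a sum of $k$ independent, bounded, centered variables. Hence $\|\mathsf M(\tau_U)\|_{L^x}\le C\sqrt{xk}$.

For predictable $|w|\le1$, Burkholder's (1984) inequality gives $\|\int w\,d\mathsf M\|_{L^x}\le(x-1)\|\mathsf M(\tau_U)\|_{L^x}$. The Doob and Markov inequalities then yield
$$\mathbb P\Big(\sup_{t\le\tau_U}\Big|\int_0^tw\,d\mathsf M\Big|>Cx^{3/2}\sqrt k\Big)\le\exp(-x). \tag{S8}$$

By the Dvoretzky–Kiefer–Wolfowitz inequality, $|\hat y-y|+|\hat F-F|\le C\sqrt{x/k}$ uniformly, outside an event of probability $C\exp(-x)$. Then $\hat y\ge\epsilon/2$. The Duhamel equation (Andersen et al., 1993, Chapter IV) and (2.3) give
$$\hat S(t)-S(t)=-\frac{S(t)}k\int_0^t\frac{\hat S(u-)}{S(u)\hat y(u)}\,d\mathsf M(u),$$
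$$\frac1k\sum_i\psi_i(t)=-\frac{S(t)}k\int_0^t\frac{S(u-)}{S(u)y(u)}\,d\mathsf M(u).$$
Here $S\ge\epsilon^2$. Applying (S8) to the first integrand, truncated at a constant, proves the first claim.

On the resulting event, the two integrands differ by at most $Cx^{3/2}k^{-1/2}$. Their difference is predictable. Truncating it at this level and applying (S8) again proves the second claim. ∎

For $x\in\mathbb R^{(K+1)J}$, let $\mathbb G^x$ denote (3.3) with $x$ in place of $U^*$.

**Lemma S5 (Coupling of the outcomes).** *If $n\ge CH^4$, the processes $\mathbb B_a$ can be constructed independently of $U$ so that, with probability at least $1-C/N$,*
$$\max_a\sup_\tau\sqrt{\pi_a}\,\big|\sqrt N(\hat\mu_a-\mu_a)(\tau)-\mathbb G_a^U(\tau)\big|\le CH^{12}/\sqrt n .$$
*The supremum norm and the Lipschitz constant of each $\mathbb B_a$ exceed $x$ with probability at most $C\exp(-cx^2)$.*

*Proof.* Condition further on labels for which $\|U\|_\infty\le2H^2$. Then
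$$|n_a(s)-N_ap_s|\le CH^2\sqrt{N_a}. \tag{S9}$$

*Step 1: linearization.* Fix $a$, and put $k=\sum_sn_a(s)$ and $w_s=n_a(s)/k$. Up to order, the data of arm $a$ are distributed as $k$ independent copies of $\{Z,X(a),\Delta(a)\}$ conditioned on having stratum proportions $w$.

The conditioning event has probability at least $(k+1)^{-J}\exp\{-k\,\mathrm{KL}(w\|p)\}$ (Cover and Thomas, 2006, Theorem 11.1.4). By (S9) and $\mathrm{KL}(w\|p)\le\sum_s(w_s-p_s)^2/p_s$, this is at least $\exp(-CH^4)$.

Take $x$ in Lemma S4 to be a large multiple of $H^4$, and divide its failure probability by this lower bound. The conclusions of that lemma then hold for arm $a$ with conditional probability at least $1-N^{-3}$. In particular, uniformly in $\tau$,
$$\hat\mu_a-\mu_a=k^{-1}\sum_{i:A_i=a}\phi_{ia}+O(H^{12}/N_a). \tag{S10}$$

*Step 2: Gaussian coupling.* Within a cell, write $(X,\Delta)$ as a function of a uniform variable, ordering first by $\Delta$ and then by $X$. As functions of this variable, $\phi_a(\tau)$ has total variation at most $C$, and $\phi_a(\tau)-\phi_a(\tau')$ has total variation at most $C|\tau-\tau'|$.

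Komlós et al. (1975) couple the empirical distribution function $E_{k'}$ of $k'$ uniform variables to a Brownian bridge $\mathsf B$ so that
$$\mathbb P\Big\{\sup_u\big|k'(E_{k'}(u)-u)-\sqrt{k'}\,\mathsf B(u)\big|>C(\log k'+x)\Big\}\le C\exp(-x).$$
Apply this independently in each cell and integrate by parts. With probability at least $1-C/N$, uniformly over cells and $\tau$,
$$\sum_{i:A_i=a,\,Z_i=s}\{\phi_{ia}(\tau)-m_a(\tau)_s\}=\sqrt{n_a(s)}\,\mathbb B_{as}(\tau)+O(\ell).$$
The process $\mathbb B_{as}$ is centered Gaussian with the covariance of $\phi_a$ given $Z=s$. Its supremum norm and Lipschitz constant are at most $C\sup|\mathsf B|$, which gives the tail bounds. The joint law of these processes does not depend on the labels.

Set $\mathbb B_a=\sum_s\sqrt{p_s}\,\mathbb B_{as}$. The cell means contribute
$$N_a^{-1/2}\sum_sn_a(s)m_a(\tau)_s=\sqrt{\pi_a}\,m_a(\tau)^TW_N+m_a(\tau)^TU_a .$$
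Substitute the last two displays in (S10) and multiply by $\sqrt{N_a}$. By (S9), replacing $k$ by $N_a$ and $\sqrt{n_a(s)}$ by $\sqrt{N_ap_s}$ costs $O(H^4/\sqrt n)$. ∎

## S5 Proof of Theorem 1

We may assume $n\ge CH^4$, since (3.4) is otherwise trivial. Fix a band $\mathcal A$ and put $\Psi(x)=\mathbb P(\mathbb G^x\in\mathcal A)$.

*Step 1: anti-concentration.* Form $\mathcal A^\eta$ by relaxing the bounds for arm $a$ by $\eta\pi_a^{-1/2}$ and those for contrast $k$ by $\eta(\pi_k^{-1/2}+\pi_0^{-1/2})$. Negative $\eta$ tightens them. After division by these scale factors, each constrained coordinate of $\mathbb G^x$ has variance at least $\sigma_0^2/2$. Its mean can be absorbed into the bounds.

Divide $\mathcal T$ into $N^2$ equal intervals. With probability at least $1-C/N$, every $\mathbb B_a$ oscillates by at most $1/N$ on each of them. On each interval, replace the upper bound by its infimum, the lower bound by its supremum, and the process by its value at one point. This sandwiches each band event between two rectangles in dimension at most $CN^3$, whose faces are $2/N$ apart.

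Nazarov's inequality (Chernozhukov et al., 2017, Lemma A.1) states that a Gaussian vector $Y\in\mathbb R^d$, $d\ge2$, with variances bounded below satisfies
$$\mathbb P(Y\le y+\eta\mathbf 1)-\mathbb P(Y\le y)\le C\eta\sqrt{\log d}.$$
Applying it to the coordinates and their negatives gives, for all $x$ and $\eta\ge0$,
$$\mathbb P(\mathbb G^x\in\mathcal A^\eta\setminus\mathcal A^{-\eta})\le C\sqrt\ell\,(\eta+1/N). \tag{S11}$$
Lemma S5 and the independence of $U$ and $\mathbb B$ now give
$$\big|\mathbb P\{\sqrt N(\hat\mu-\mu)\in\mathcal A\}-\mathbb E\Psi(U)\big|\le CH^{12}\sqrt{\ell/n}\le C\ell^{37}n^{-1/2}.$$
It remains to compare $\mathbb E\Psi(U)$ with $\mathbb E\Psi(U^*)=\mathbb P(\mathbb G_N\in\mathcal A)$.

*Step 2: derivative bounds.* Let $\Psi_\rho(x)=\mathbb E\Psi(x+\rho\zeta)$, where $\zeta$ is standard normal. We claim that
$$|\Psi_\rho|_d\le C(\sqrt\ell/\rho)^d,\qquad d\le4, \tag{S12}$$
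whatever the law of the continuous processes $\mathbb B_a$. Bounds of this kind are known for rectangles; see Fang and Koike (2021).

It suffices to prove (S12) for fixed paths $\mathbb B_a$. Each constraint involves only the control and at most one other arm. Hence
$$\{x:\mathbb G^x\in\mathcal A\}=\{x:\ x_0\in E_0,\ x_k\in E_k(x_0)\text{ for }1\le k\le K\}$$
for suitable closed sets. The smoothed indicator equals
$$\int_{E_0}\varphi_\rho(u-x_0)\prod_{k=1}^Kf_k\,du,\qquad f_k=\mathbb P\{x_k+\rho\zeta_k\in E_k(u)\},$$
where $\varphi_\rho$ is the $\mathcal N(0,\rho^2I_J)$ density. A derivative of $\varphi_\rho$ of order $d'$ has $L^1$ norm at most $C\rho^{-d'}$.

A derivative of $f_k$ of order $d'\ge1$ equals $-\rho^{-d'}$ times the expectation of a degree-$d'$ Hermite polynomial in $\zeta_k$ over the complementary event. Truncating at $\|\zeta_k\|\le C\sqrt\ell$ bounds it by
$$C(\sqrt\ell/\rho)^{d'}(1-f_k+1/N).$$
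Group the derivatives of order $d$ by the set $I$ of experimental arms that they involve. Each group has at most $(5J)^4$ members, and
$$\sum_I\prod_{k\in I}(1-f_k+1/N)\prod_{k\notin I}f_k\le(1+1/N)^K\le3.$$
This proves (S12).

*Step 3: marginal positivity.* We have $\|\zeta\|_\infty\le C\sqrt\ell$ with probability at least $1-1/N$. So (S11) gives $\|\Psi_\rho-\Psi\|_\infty\le C\ell(\rho+1/N)$. By Lemma S3 and (S12),
$$|\mathbb E\Psi(U)-\mathbb E\Psi(U^*)|\le C\ell(\rho+1/N)+CH^6\ell^2\big(\rho^{-3}n^{-1/2}+\rho^{-4}n^{-1}\big).$$
Taking $\rho=n^{-1/8}$ proves (3.4) with $\gamma=1/8$.

*Step 4: stratum-level positivity.* Under (2.2), the outcomes supply the smoothing. Let $f$ be a finite linear combination of the variables $\phi_a(\tau)$. By (2.3), $f$ equals a constant $f_0$ on $\{X\ge\tau_U\}$. With $\bar f_s=\mathbb E(f\mid Z=s)$, this gives $\operatorname{Var}(f\mid Z=s)\ge\epsilon(\bar f_s-f_0)^2$. Since $\sum_sp_s\bar f_s=0$,
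$$\sum_sp_s\bar f_s^2\le\sum_sp_s(\bar f_s-f_0)^2\le\epsilon^{-1}\sum_sp_s\operatorname{Var}(f\mid Z=s).$$
Thus $\bar c_a(\tau,\tau')-\rho^2m_a(\tau)^Tm_a(\tau')$ is positive semidefinite for the constant $\rho^2=\epsilon\min_sp_s$.

In law, therefore, $\mathbb B_a=\mathbb B_a'+\rho\,m_a^T\zeta_a$ with independent Gaussian terms. The process $\mathbb B'_a$ has a continuous version, because its increments have no larger variance than those of $\mathbb B_a$.

Hence $\Psi$ is itself the $\rho$-smoothing of the analogous function built from $\mathbb B'$. By (S12), $|\Psi|_d\le C\ell^{d/2}$. Lemma S3 gives $|\mathbb E\Psi(U)-\mathbb E\Psi(U^*)|\le CH^6\ell^2n^{-1/2}$. All constants are uniform over bands and regular records, which proves (3.4) with $\gamma=1/2$. ∎

## S6 Proof of Propositions 3 and 4 and Corollary 1

*Proof of Proposition 3.* Let $T(a)$ equal $\tau_L/2$ or $2\tau_U$ with equal probability, independently of $Z$, and let $C(a)=3\tau_U$. The assumptions hold with $\epsilon=1/2$, and $m_a=0$.

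Put $d=(\tau_U-\tau_L/2)/2$. In a nonempty arm, $\hat\mu_a(\tau_U)-\mu_a(\tau_U)$ is $d$ times an average of independent random signs. The variables $N^{-1/2}\mathbb G_{N,a}(\tau_U)$ are independent $\mathcal N(0,d^2/n)$.

Suppose $n\ge\ell$. By Proposition 2(i) and Markov's inequality, the following holds for all records outside a set of probability $C/N$. With conditional probability at least $1/2$, the size of arm $0$ is one of at most $C\ell$ values, each at most $Cn$. An average of $k$ signs has an atom of mass at least $c/\sqrt k$. Hence $\hat\mu_0(\tau_U)$ has a conditional atom of mass at least $c/(\ell\sqrt n)$. The corresponding band has Gaussian probability zero, which proves (i).

Suppose $n\le\ell$. The event $\max_a|\hat\mu_a(\tau_U)-\mu_a(\tau_U)|\le d$ is certain. Its Gaussian probability is at most
$$\{1-c(N\ell)^{-1/2}\}^{M}\le\exp(-cN^{1/2}\ell^{-3/2})\to0.$$
This proves (ii). ∎

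*Proof of Corollary 1.* For fixed $M$, we use the regeneration argument of Zhai and Hu (2026). The centered states form a Markov chain on a lattice. By Lemma S1, $(\sum_j\|\tilde x_j\|^2)^{1/2}$ has drift bounded above by a negative constant outside a finite set. Its increments are bounded. Any step can be undone by giving a subject from the same stratum to each other label.

The return time to zero therefore has an exponential moment, and the regenerative central limit theorem applies (Meyn and Tweedie, 2009, Chapters 15–17). By label symmetry, the imbalance accumulated over a cycle has mean zero. Thus $U$ converges to a centered normal law. Write the limiting covariance of $U_0$ as $(1-\pi_0)G$.

Apply Lemma S3 to $\cos(t\,f^TU_0)$. For all $t$ and $f$,
$$\mathbb E\exp\{-t^2(1-\pi_0)f^TG_Nf/2\}\to\exp\{-t^2(1-\pi_0)f^TGf/2\}.$$
Convergence of these Laplace transforms gives $G_N\to G$ in probability.

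Since $W_N$ is $\mathcal R$-measurable, Lemma S3 now shows that $U$ and $W_N$ converge jointly to independent Gaussian vectors. Lemma S5 gives the functional limit, and $p^Tm_a=0$ gives (3.5). Neither lemma uses Assumption 4. ∎

*Proof of Proposition 4.* If $f\in\mathcal H$, write $f_s=\langle x,\nu_s\rangle$ with $\|x\|\le C\|f\|$. Then $f^TD_1=\langle x,\tilde x_1(N)\rangle$. Its second moment equals $n(1-1/M)\mathbb E(f^TG_Nf)$. By Proposition 2(i) with $\kappa=2$, it is at most $C\|f\|^2\ell^2$. This proves the upper bound.

For the lower bound, cut $[0,N]$ at all meetings of labels $1$ and $2$. Let $\chi_u$ be the increment of $\mathbf n_1-\mathbf n_2$ over the $u$th piece. Interchanging the two labels on one piece preserves the law and the meeting times, and changes the sign of that increment only. Cross terms therefore vanish, so
$$2n\,\mathbb E(f^TG_Nf)=\mathbb E\{f^T(D_1-D_2)\}^2=\mathbb E\sum_u(f^T\chi_u)^2.$$

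The nonnegative process $Y_1+Y_2$ starts from a constant. It has drift at most $-1/M$ outside $\mathcal C$ and at most $C/M$ inside. For $n\ge C$, it follows that the expected number of times $i\le N/2$ spent in $\mathcal C$ is at least $cN$.

The space $\mathcal H^\perp=\{k:\sum_sk_s\nu_s=0\}$ has an integer basis. Fix a basis vector $k$. From a state in $\mathcal C$, apply Lemma S2 twice. With probability at least $c$, within $CM$ steps the two labels meet and then meet again, with $\mathbf n_1-\mathbf n_2$ changed by $k$ between the meetings.

They receive at most $C$ subjects in that time, so at most $C$ of the intervening increments are nonzero. By the Cauchy–Schwarz inequality, the corresponding terms $(f^T\chi_u)^2$ sum to at least $c(f^Tk)^2$.

Each piece is counted for at most $CM$ starting times. Hence $\mathbb E\sum_u(f^T\chi_u)^2\ge cn(f^Tk)^2$. Averaging over the basis completes the proof. ∎

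## S7 Proof of Theorem 2

Fix a nonempty set $I$, which may depend on $N$. The argument applies with or without absolute values in the maxima.

For a positive semidefinite $G$, let $\sigma_k^2(\tau;G)$ be the variance of contrast $k$ under $\Gamma^G$. Then
$$\sigma_k^2(\tau;G)\ge\sigma_0^2(\pi_k^{-1}+\pi_0^{-1}). \tag{S13}$$
In (3.3), replace $W_N$ by $w$ and $U^*$ by $\{(I-\sqrt\pi\sqrt\pi^{\,T})\otimes G^{1/2}\}\zeta$, with $\zeta$ standard normal. Let $T(w,G)$ be the maximum, over $k\in I$ and $\tau$, of the resulting contrasts divided by $\sigma_k(\tau;G)$. Let $W^*\sim\mathcal N\{0,\operatorname{diag}(p)-pp^T\}$ be independent of everything else, and let $F_G$ be the distribution function of $T(W^*,G)$.

*Step 1: continuity of $F_G$.* By (S13), the outcome part of each studentized contrast is at most $C\max_a\sup_\tau|\mathbb B_a(\tau)|$. For each $k$, the remaining part is the inner product of a vector of norm at most one, depending on $\tau$, with a standard normal vector of dimension at most $3J$. Hence $\mathbb E|T(W^*,G)|\le C\sqrt{\log M}$ for every $G$.

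The supremum $T$ of a separable, centered, unit-variance Gaussian process satisfies $\sup_x\mathbb P(|T-x|\le\eta)\le4\eta(\mathbb ET+1)$ (Chernozhukov et al., 2014, Theorem 2.1). Thus $F_G$ is Lipschitz with constant $C\sqrt{\log M}$.

*Step 2: the estimated kernel.* The proof of Lemma S5 shows that, with probability tending to one, $\hat S_a$, $\hat y_a$ and $\hat F_a$ are uniformly within $CH^6/\sqrt n$ of their targets in all arms. In (2.3), integrate by parts against the bounded monotone function $1/(y_ay_a^+)$. This gives the same uniform bound for the estimated influence functions. In particular, they are bounded and Lipschitz in $\tau$.

Hoeffding's inequality on a grid shows that the first two cell moments of the true influence functions are uniformly within $C\sqrt{\ell/n}$ of their expectations. Since $\|G_N\|\le CH^2$, with probability tending to one,
$$\max_{a,b}\sup_{\tau,\tau'}\sqrt{\pi_a\pi_b}\,\big|\hat\Gamma_{ab}-\Gamma^{G_N}_{ab}\big|\le\varepsilon_N:=CH^8/\sqrt n=o(\ell^{-13}).$$
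By (S13), $\hat\sigma_k/\sigma_k(\cdot;G_N)=1+O(\varepsilon_N)$ uniformly. The two correlation kernels of the contrasts also differ by $O(\varepsilon_N)$.

Both studentized Gaussian processes have increments with standard deviation at most $CH|\tau-\tau'|$. By Gaussian chaining, their maxima on the grid of Section S5 are within $1/N$ of the full suprema with probability tending to one.

For centered, unit-variance Gaussian vectors in $\mathbb R^d$ whose covariances differ entrywise by at most $\varepsilon$, the distribution functions of the maxima differ by at most $C\varepsilon^{1/3}\{1\vee\log(d/\varepsilon)\}^{2/3}$ (Chernozhukov et al., 2015, Theorem 2). Let $F^*$ be the conditional distribution function used for calibration. With $d\le CN^3$ and Step 1, we obtain
$$\|F^*-F_{G_N}\|_\infty\to0\quad\text{in probability}. \tag{S14}$$

*Step 3: the composition term.* The vector $W_N$ may depend on $G_N$. We show that $F_{G_N}\{T(W_N,G_N)\}$ nevertheless converges to the uniform law. By passing to subsequences, we may assume that $M\to\infty$ or that $M$ and the partition are fixed.

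If $M\to\infty$, then $\pi_k\le C/M$ for $k\ge1$. By (S13),
$$T(W_N,G_N)-T(W^*,G_N)=O_p(M^{-1/2}).$$
The variable $F_{G_N}\{T(W^*,G_N)\}$ is exactly uniform. The claim follows from Step 1, since $M^{-1}\log M\to0$.

If $M$ is fixed, then $G_N\to G$ by the proof of Corollary 1. That part of the proof does not involve the outcomes. Couple $W_N=W'+o_p(1)$, where $W'$ has the law of $W^*$ and is independent of $(\mathbb B,\zeta)$. The bounds on $m_a$ and $\mathbb B_a$, inequality (S13) and $G_N^{1/2}\to G^{1/2}$ give
$$T(W_N,G_N)=T(W',G)+o_p(1),\qquad T(W^*,G_N)=T(W^*,G)+o_p(1).$$
By Step 1, $\|F_{G_N}-F_G\|_\infty\to0$ in probability. The claim follows because $F_G\{T(W',G)\}$ is uniform.

*Step 4: conclusion.* Let $\hat T$ be the maximum of $\sqrt N(\hat\theta_k-\theta_k)/\hat\sigma_k$ over $k\in I$ and $\tau$. Let $T_0$ be the same maximum with $\sigma_k(\cdot;G_N)$ in the denominator. Given the record, $\{T_0\le x\}$ is a band event. Theorem 1 and Step 3 show that $F_{G_N}(T_0)$ is asymptotically uniform. They also give $T_0=O_p(\sqrt\ell)$, by the moment bound in Step 1.

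By Step 2, $\hat T-T_0=o_p(\ell^{-1/2})$. Step 1 then shows that $F_{G_N}(\hat T)$ is asymptotically uniform. By (S14) and continuity, $F_{G_N}$ evaluated at the critical value tends to $1-\alpha$ in probability. Hence $\hat T$ exceeds its critical value with probability tending to $\alpha$. With absolute values and all $K$ indices, this is the coverage statement.

For error control, let $I_0$ be the set of true hypotheses, which we may assume nonempty. Up to the first false rejection, the active set contains $I_0$, so its critical value is at least $c^*(I_0)$. Since $\theta_k\le0$ on $\mathcal T$ for $k\in I_0$, a false rejection implies that the one-sided $\hat T$ for $I=I_0$ exceeds $c^*(I_0)$. That event has probability tending to $\alpha$. ∎
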